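# Convergence and worst-case complexity of the primal-dual interior-point filter method at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual interior-point filter method of Ulbrich, Ulbrich, and Vicente (2004) drives the KKT residual to zero along a subsequence if the iterates are bounded, the second derivatives are Lipschitz continuous, and the inverse of the primal-dual Jacobian is uniformly bounded. We keep the first two assumptions and remove the third. The method is run with its own restoration algorithm, with an Armijo constant below $1/2$. We prove that the whole sequence of residuals tends to zero if and only if the Jacobian is nonsingular at every accumulation point that is not a KKT point.

Suppose that the inverse Jacobian grows at most like $\mu^{-q}$, where $\mu$ measures complementarity. Then the number of Newton steps needed to reach residual $\epsilon$, restoration included, is $O(\log(1/\epsilon))$ for $q\le 1/2$ and polynomial in $1/\epsilon$ for every $q$. For $q>1/2$ it is $O(\epsilon^{1-2q})$, provided that filter entries are never deleted, or the centrality parameter is at least $1/2$, or $q$ does not exceed a threshold set by the restoration test. This bound is attained for every $q\in(1/2,1)$. Under the same proviso, the iterates converge to a single KKT point when $q<1$.

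**Key words.** interior-point methods – primal-dual – filter – global convergence – worst-case complexity – degeneracy

## 1. Introduction

In this paper we study when, and how fast, the primal-dual interior-point filter method of Ulbrich, Ulbrich, and Vicente [15] converges. That method globalizes Newton's method for the perturbed optimality conditions with the filter of Fletcher and Leyffer [7], in the form analyzed in [6]. Its convergence theorem [15, Corollary 1] assumes bounded iterates, Lipschitz continuous second derivatives, and a uniform bound on the inverse of the primal-dual Jacobian $F'$. It concludes that the KKT residual has lower limit zero, and it gives no rate. The uniform bound excludes every solution at which strict complementarity or linear independence of the active gradients fails.

The method was extended to other optimality measures and to approximate Hessians in [14]. Line search filter methods were analyzed globally and locally by Wächter and Biegler [17], and recently in the setting of optimal control in [19]. These results are asymptotic, and we know of no worst-case bound for an interior-point filter method. Such bounds exist for trust funnel, log barrier, and feasible direction methods [3, 8, 9], and some interior-point methods avoid regularity assumptions by changing the step [4, 10]. Those results concern other algorithms and other hypotheses, and they neither imply ours nor follow from them.

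The work closest to ours, apart from [15], concerns monotone methods. El-Bakry, Tapia, Tsuchiya, and Zhang [5] and Wang, Monteiro, and Pang [18] need regularity only away from the solution set, but they decrease a merit or potential function at every step. For such damped Newton methods it is well understood that an inverse Jacobian of norm $\Gamma$ permits a decrease of order $\Gamma^{-2}$ per step [1, 12]. A filter method enforces no such decrease. Its residual can grow whenever a point enters the filter and throughout the restoration phase, and old entries can obstruct later steps.

We show that these effects can be controlled, however badly $F'$ is conditioned. Let $\mu$ denote the complementarity measure. The first three results below use the restoration algorithm of [15] with Armijo constant below $1/2$. All but the first assume bounded iterates and locally Lipschitz second derivatives.

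- Once $\mu$ falls below a threshold, it never again exceeds a fixed multiple of its current value. The threshold and the multiple depend only on the dimension and the parameters of the method (Theorem 1).
- The residual tends to zero exactly when $F'$ is nonsingular at all accumulation points that are not KKT points (Corollary 1).
- If $\|F'^{-1}\|=O(\mu^{-q})$, the convergence is linear for $q\le1/2$ and has a polynomial rate for every $q$. Under any one of three side conditions, the complexity for $q>1/2$ is $O(\epsilon^{1-2q})$, and the iterates converge if $q<1$ (Theorem 2). The bound is attained for $1/2<q<1$ (Theorem 4).
- With the uniform bound assumed in [15], and with any restoration procedure, only finitely many points enter the filter, full steps are eventually taken, and the whole sequence converges linearly (Theorem 3).

The main tool is a Lyapunov function that the method itself never evaluates. It rests on the inequality $st\le(s+t)^2/4$, applied to the linearized complementarity equations as in linear programming [11].

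Section 2 collects two facts about filters. Section 3 describes the step and states the estimates for it, which are proved in the appendix. Section 4 recalls the method, and Section 5 contains the convergence analysis. Section 6 determines $q$ for some problem classes and proves the lower bound. Open questions are listed in Section 7.

Norms are Euclidean, $e$ is the vector of ones, and $X$, $Z$ are the diagonal matrices formed from $x$, $z$. The problem is

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{1}$$

where $f:\Omega\to\mathbb R$ and $h:\Omega\to\mathbb R^m$ are twice continuously differentiable on an open set $\Omega\subset\mathbb R^n$.

## 2. Basic properties of a filter

A *filter* is a finite set of pairs $(\theta^f,\theta_g^f)$ with $\theta^f>0$. One pair *dominates* another if it is no larger in either component. Given $\gamma_{\mathcal F}\in(0,1/2)$, a pair $(\theta,\theta_g)$ is *acceptable* if every pair of the filter satisfies

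$$\theta<(1-\gamma_{\mathcal F})\theta^f\quad\text{or}\quad\theta_g<\theta_g^f-\gamma_{\mathcal F}\theta^f. \tag{2}$$

A pair that dominates an acceptable pair is acceptable. When a pair is added, the standard version of [15] deletes the pairs it dominates. The version proposed in [15, Remark 4] keeps them. We allow both.

**Lemma 1.** *Let pairs be added to an initially empty filter, each being acceptable when it is added.*

i) *No added pair is dominated by an earlier one.*

ii) *Let $0<\varepsilon<\Lambda$ and $t,\tau>0$. Consider the added pairs with $\varepsilon t\le\theta\le\Lambda t$ and $0\le\theta_g\le\Lambda t$ that arrive while all pairs in the filter satisfy $\theta^f\ge\tau$. Their number is at most $c(1+t/\tau)$, and at most $c$ if pairs are never deleted. Here $c$ depends only on $\varepsilon$, $\Lambda$, and $\gamma_{\mathcal F}$.*

*Proof.* Let $(\theta,\theta_g)$ be added before $(\theta',\theta_g')$. By transitivity, the filter met by the later pair contains a pair $(\theta^f,\theta^f_g)$ that dominates the earlier one. Without deletion, we can take the earlier pair itself. By (2),

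$$\theta'<(1-\gamma_{\mathcal F})\theta\quad\text{or}\quad\theta_g'<\theta_g-\gamma_{\mathcal F}\theta^f,$$

which proves i). For ii), cover $[\varepsilon t,\Lambda t]$ by a bounded number of intervals whose endpoints have ratio $1-\gamma_{\mathcal F}$. If $\theta$ and $\theta'$ lie in the same interval, the first alternative is impossible. Within one interval, the second component therefore drops each time by at least $\gamma_{\mathcal F}\tau$, and by at least $\gamma_{\mathcal F}\varepsilon t$ without deletion. □

## 3. Interior-point framework

### 3.1. Step computation

We use the steps of [15]. Let $w=(x,y,z)$, $\ell(w)=f(x)+h(x)^Ty-x^Tz$, $\mu=\mu(w)=x^Tz/n$, and

$$F'(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla h(x)&-I\\ \nabla h(x)^T&0&0\\ Z&0&X\end{pmatrix},\qquad \Gamma(w)=\max\{1,\|F'(w)^{-1}\|\}.$$

For fixed $\sigma\in(0,1)$, the normal and tangential steps solve

$$F'(w)s^n=-\begin{pmatrix}0\\h(x)\\Xz-\mu e\end{pmatrix},\qquad F'(w)s^t=-\begin{pmatrix}\nabla_x\ell(w)\\0\\(1-\sigma)\mu e\end{pmatrix}. \tag{3}$$

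A radius $\Delta>0$ determines the trial point $w(\Delta)=w+\alpha^ns^n+\alpha^ts^t$, where

$$\alpha^n=\min\{1,\Delta/\|s^n\|\},\qquad\alpha^t=\min\{\alpha^n,\Delta/\|s^t\|\}, \tag{4}$$

and $\Delta/0=\infty$. We abbreviate $b=(1-\sigma)\alpha^t$.

Set $\theta_h=\|h(x)\|$, $\theta_c=\|Xz-\mu e\|$, and $\theta_\ell=\|\nabla_x\ell(w)\|$. The filter pair of $w$ consists of

$$\theta=\theta_h+\theta_c,\qquad\theta_g=\mu+\theta_\ell^2.$$

We call $R=\theta+\theta_g$ the *residual*. A point with $(x,z)\ge0$ is a KKT point of (1) exactly when $R=0$. Restoration uses $\vartheta=(\theta_h^2+\theta_c^2)^{1/2}$.

For fixed $\gamma\in(0,1)$ and $M>0$, all iterates lie in

$$\mathcal N=\{w:\ x\in\Omega,\ (x,z)>0,\ Xz\ge\gamma\mu e,\ \theta_h+\theta_\ell\le M\mu\}. \tag{5}$$

With $K=M+n$, every $w\in\mathcal N$ satisfies

$$\theta/2\le\vartheta\le\theta\le K\mu,\qquad\mu\le\theta_g\le(1+M^2\mu)\mu. \tag{6}$$

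Moreover, $\|s^n\|\le\Gamma\vartheta$ and $\|s^t\|\le K\Gamma\mu$. Put $r=\min\{\Delta,\max\{\|s^n\|,\|s^t\|\}\}$. Then (4) gives

$$\|w(\Delta)-w\|\le2r\le2K\Gamma\alpha^t\mu,\qquad \alpha^t\mu\ge\min\Big\{\mu,\frac{\Delta}{K\Gamma}\Big\},\qquad\alpha^n\vartheta\ge\min\Big\{\vartheta,\frac\Delta\Gamma\Big\}. \tag{7}$$

The last inequality also holds with $\theta$ in place of $\vartheta$.

The actual decrease is $\mathrm{ared}=\theta_g(w)-\theta_g(w(\Delta))$. The decrease predicted by the model of [15] is

$$\mathrm{pred}=b\mu+\big(1-(1-\alpha^t)^2\big)\theta_\ell^2\ \ge\ b\,\theta_g(w)>0. \tag{8}$$

### 3.2. Step estimates

The first estimate involves neither $\Gamma$ nor a Lipschitz constant. Define

$$V(w)=\frac1n\sum_{i=1}^n\max\{x_iz_i,\mu\}=\mu+\frac1n\sum_{i=1}^n\max\{\mu-x_iz_i,0\}.$$

On $\mathcal N$ we have $\mu\le V\le2\mu$.

**Lemma 2.** *Let $w\in\mathcal N$, let $F'(w)$ be nonsingular, and let $\Delta>0$. Then*

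$$\mu(w(\Delta))\le\Big(1-\frac{3b}4\Big)\mu+\frac{(\alpha^n\theta_c)^2}{4n\gamma\mu}. \tag{9}$$

*If in addition $Xz\ge\mu e/2$, then*

$$V(w(\Delta))\le V(w)-\frac{b\mu}2\le\Big(1-\frac b4\Big)V(w). \tag{10}$$

The tests of the method use parameters $\eta,\kappa,\beta\in(0,1)$ and $\gamma_1,\gamma_2>0$, and the increasing function

$$\psi(\Delta)=\Delta\min\{\gamma_1,\gamma_2\Delta^\beta\}.$$

Restoration uses the Armijo condition [15, (43)], which can be written as

$$\vartheta(w(\Delta))^2\le(1-2\xi\alpha^n)\,\vartheta(w)^2. \tag{11}$$

In [15] any $\xi\in(0,1)$ is allowed. We assume throughout that $\xi\in(0,1/2)$, which is the range in which full normal steps pass (11) with room to spare.

**Lemma 3.** *Let the second derivatives of $f$ and $h$ be locally Lipschitz, and let $\mathcal B\subset\Omega\times\mathbb R^{m+n}$ be compact. There are $L\geq 1$ and $c_0\in(0,1]$ such that the following hold whenever $w\in\mathcal B\cap\mathcal N$, $F'(w)$ is nonsingular, and $0<\Delta\le c_0/\Gamma(w)$.*

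i) *$w(\Delta)\in\mathcal N$ and $\mathrm{ared}\ge\eta\,\mathrm{pred}$.*

ii) *$\theta(w(\Delta))\le\max\{\theta(w),L\Delta^2\}$ and $L\Delta^2\le\psi(\Delta/2)$.*

iii) *If $\theta(w)\le\psi(\Delta)$, then $\mathrm{pred}\ge\kappa\theta(w)^2$.*

iv) *If $\theta(w)\ge L\Delta^2$, then (11) holds.*

Both lemmas are proved in the appendix.

## 4. The interior-point filter method

We restate Algorithms 1 and 2 of [15], without counting rejected trial points as iterations. A *search* for a property, started from a radius $\Delta^{in}$, returns a radius $\Delta\le\Delta^{in}$ with that property. We require only that, for a fixed $\nu\in(0,1/2]$,

$$\Delta\ge\min\{\Delta^{in},\nu\delta\}\quad\text{whenever all radii in }(0,\delta]\text{ have the property.} \tag{12}$$

The backtracking rules of [15] satisfy (12).

**Algorithm 1 (Primal-dual interior-point filter method).**

0. Choose $w_0\in\mathcal N$ and $\Delta>0$. Start with an empty filter and $k=0$.
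1. Compute $s^n$ and $s^t$ at $w_k$.
2. Starting from $\Delta$, search for a radius with $w_k(\Delta)\in\mathcal N$, and call it $\Delta$ again.
3. If $\theta(w_k)>\psi(\Delta)$, set $\Delta_k=\Delta$, add $w_k$ to the filter, obtain $w_{k+1}$ by restoration, and go to step 6.
4. Accept the trial point in either of two cases:
   - (a) $\mathrm{pred}\ge\kappa\theta(w_k)^2$, $\mathrm{ared}\ge\eta\,\mathrm{pred}$, and $w_k(\Delta)$ is acceptable to the filter;
   - (b) $\mathrm{pred}<\kappa\theta(w_k)^2$, and $w_k(\Delta)$ is acceptable to the filter enlarged by $w_k$.

   Otherwise halve $\Delta$ and return to step 2.
5. In case (b), add $w_k$ to the filter. Set $\Delta_k=\Delta$ and $w_{k+1}=w_k(\Delta_k)$. Replace $\Delta$ by any value not smaller than $\Delta_k$.
6. Increase $k$ by one and go to step 1.

A restoration procedure must return an acceptable point $w_{k+1}\in\mathcal N$ with $\theta(w_{k+1})\le\psi(\Delta_k)$. Unless stated otherwise, we use the following one.

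**Algorithm 2 (Restoration).**

0. Set $v=w_k$ and $\Delta'=\Delta_k$.
1. Compute $s^n$ and $s^t$ at $v$. Starting from $\Delta'$, search for a radius for which $v(\Delta')\in\mathcal N$ and (11) holds, and call it $\Delta'$ again.
2. Replace $v$ by $v(\Delta')$. If $v$ is acceptable and $\theta(v)\le\psi(\Delta_k)$, return $w_{k+1}=v$. Otherwise replace $\Delta'$ by any value not smaller than $\Delta'$ and go to step 1.

By construction, $w_k$ is acceptable at the start of iteration $k$, and every point added to the filter has $\theta>0$.

**Notation.** The *run* $v_0,v_1,\dots$ lists, in order, the iterates of Algorithm 1 and the intermediate points of Algorithm 2. Each *move* from $v_j$ to $v_{j+1}$ costs one factorization of $F'$. We write $\alpha_j$ for its tangential step size $\alpha^t$, and $\mu_j=\mu(v_j)$.

An iteration that ends in case (a) is a *descent iteration*. By (8), it satisfies

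$$\theta_g(w_{k+1})\le(1-\eta b)\,\theta_g(w_k). \tag{13}$$

Every other iteration is a *filter iteration*, and its starting point $w_k$ is called an *entry*. A filter iteration consists of one move or of a whole restoration phase. The points of an iteration include both of its endpoints.

## 5. Global convergence and complexity

We begin with three results that hold for every run, finite or infinite. Their constants depend only on $n$ and the parameters of the method.

**Lemma 4.** *There are $c_1,K_1>0$ such that, if $v_i$ and $v_j$, $i\le j$, belong to the same filter iteration, then*

$$\log\mu_j+c_1\sum_{l=i}^{j-1}\alpha_l\le\log\mu_i+K_1.$$

*Proof.* Let $K'=K^2/(4n\gamma)$, and mark the end point of a move by $+$. By (6) and (9), a single move has $\mu_+\le(1-3b/4+K')\mu$. The claim then follows from $\log(1+s)\le s$.

Consider now a move of Algorithm 2. By (9), $\mu_+\le(1-3b/4)\mu+E$, where $E=\alpha^n\vartheta^2/(4n\gamma\mu)\le K'\mu$. Therefore

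$$\mu_+^2\le\Big(1-\frac{3b}4\Big)\mu^2+(2+K')E\mu=\Big(1-\frac{3b}4\Big)\mu^2+2\xi A\alpha^n\vartheta^2,\qquad A=\frac{2+K'}{8\xi n\gamma}.$$

The function $P=\mu^2+A\vartheta^2$ lies between $\mu^2$ and $(1+AK^2)\mu^2$. Adding $A$ times (11) to the last inequality gives

$$P_+\le P-\frac{3b}4\mu^2\le\Big(1-\frac{3b}{4(1+AK^2)}\Big)P.$$

Taking logarithms and summing over the moves proves the claim. □

Lemma 4 allows a bounded loss at every entry, and there may be very many entries. We now show that most of them cause no loss. The function $V$ decreases at well-centered points, while $\theta_g$ decreases in descent iterations. A suitably weighted minimum of the two decreases in both situations. Set

$$\lambda=\frac1{5n},\qquad\bar\mu=\frac\lambda{M^2},\qquad W=\min\{V,(1+\lambda)\theta_g\}.$$

Then $\mu\le W\le2\mu$. With $K_2=K_1+\log2$, Lemma 4 gives

$$\log W(v_j)+c_1\sum_{l=i}^{j-1}\alpha_l\le\log W(v_i)+K_2 \tag{14}$$

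within any filter iteration. Let $\varepsilon_0=\tfrac12\lambda\exp(-2K_2)$. We call an entry *large* if $\theta>\varepsilon_0\mu$.

**Lemma 5.** *There is $c_2>0$ with the following property. Let $v_i=w_k$ satisfy $\mu_i\le\bar\mu$, and suppose that it is not a large entry. Then every later point $v_j$ of iteration $k$ satisfies*

$$\log W(v_j)+c_2\sum_{l=i}^{j-1}\alpha_l\le\log W(v_i).$$

*Proof.* Let $c_2=\frac12\min\{c_1,(1-\sigma)\eta,(1-\sigma)/4\}$. Call a move *good* if $W_+\le(1-2c_2\alpha^t)W$.

A descent iteration that starts with $\mu\le\bar\mu$ is a good move. If $Xz\ge\mu e/2$, this follows from (10) and (13) together. Otherwise some product $x_iz_i$ is below $\mu/2$, and (6) gives

$$V>\Big(1+\frac1{2n}\Big)\mu\ge(1+\lambda)^2\mu\ge(1+\lambda)\theta_g.$$

In that case $W=(1+\lambda)\theta_g$, and (13) suffices.

Every move from a point with $\theta_c\le\lambda\mu$ is also good. Such a point has $Xz\ge\mu e/2$ and $V\le(1+\lambda)\mu\le(1+\lambda)\theta_g$. Hence $W=V$, and (10) applies.

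It remains to treat an entry with $\theta(v_i)\le\varepsilon_0\mu_i$. If $\theta_c\le\lambda\mu$ at $v_i,\dots,v_{j-1}$, all moves are good and we are done. Otherwise let $v_p$ be the first of these points with $\theta_c(v_p)>\lambda\mu_p$. Then $p>i$, so the iteration is a restoration, and $\vartheta$ does not increase in it. Thus $\lambda\mu_p<\vartheta(v_i)\le\varepsilon_0\mu_i$, which gives

$$\log W(v_p)\le\log W(v_i)-2K_2.$$

The moves before $v_p$ are good, so we also have

$$\log W(v_p)+2c_2\sum_{l=i}^{p-1}\alpha_l\le\log W(v_i).$$

Average these two inequalities and add (14) for the points $v_p$ and $v_j$. □

**Theorem 1.** *There is $K_3\ge1$, depending only on $n$ and the parameters of the method, such that in every run*

$$\mu_i\le\bar\mu/K_3\quad\Longrightarrow\quad\mu_j\le K_3\mu_i\ \text{ for all }j\ge i.$$

*In particular, an infinite run with $\liminf_jR(v_j)=0$ satisfies $\lim_jR(v_j)=0$.*

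*Proof.* Let $K_3=\exp(2K_2)K/\varepsilon_0$, and suppose that $j>i$ is the first index with $\mu_j>K_3\mu_i$. Then $\mu_l\le\bar\mu$ for $i\le l<j$.

Let $i\le i'<j'\le j$, with no large entry strictly between $i'$ and $j'$. We claim that

$$\mu_{j'}\le\exp(K_2)\,\mu_{i'}. \tag{15}$$

If the move from $v_{i'}$ belongs to a filter iteration, Lemma 4 shows that $\mu$ stays below $\exp(K_1)\mu_{i'}$ in the rest of that iteration. In all remaining iterations, $W$ stays below its starting value by Lemma 5. Since $\mu\le W\le2\mu$, (15) follows.

By (15), there is a large entry strictly between $i$ and $j$. Let $w'$ be the first such entry and $w''$ the last. If they differ, Lemma 1.i gives $\theta_g(w'')<\theta_g(w')$ or $\theta(w'')<\theta(w')$. In the first case $\mu(w'')\le2\mu(w')$. In the second, $\varepsilon_0\mu(w'')\le K\mu(w')$. So $\mu(w'')\le(K/\varepsilon_0)\mu(w')$ always holds.

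Applying (15) from $v_i$ to $w'$ and from $w''$ to $v_j$ gives $\mu_j\le K_3\mu_i$, a contradiction. The last assertion follows from (6). □

For the rest of this section we impose the following conditions.

**Assumption 1.**

- (A1) The run lies in a compact set $\mathcal B\subset\Omega\times\mathbb R^{m+n}$, and $F'(v_j)$ is nonsingular for each $j$, so that the steps are defined.
- (A2) The second derivatives of $f$ and $h$ are locally Lipschitz on $\Omega$.

Under Assumption 1 the run is infinite. Indeed, all searches succeed by Lemma 3. The loop in steps 2–4 ends in step 3 at the latest if $\theta(w_k)>0$, and it ends by Lemma 3 if $\theta(w_k)=0$.

The uniform bound of [15] is the case $q=0$ of the following growth condition, which we assume only where stated:

- (A3$_q$) There is $C>0$ such that $\|F'(v_j)^{-1}\|\le C\mu_j^{-q}$ for all $j$.

We write $s\lesssim t$ if $s\le ct$, where $c$ depends only on the problem, $\mathcal B$, the parameters, and the initial radius, and on $C$ and $q$ when (A3$_q$) is assumed. We write $s\asymp t$ if both $s\lesssim t$ and $t\lesssim s$. By (6), $R\asymp\theta_g\asymp\mu\lesssim1$ along the run.

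The next lemma shows that a point cannot enter the filter with a very small value of $\theta$. It holds for any restoration procedure.

**Lemma 6.** *Let $w_k$ be an entry. Put $\hat\Gamma_k=\max\{\Gamma(w_k),\Gamma(w_{k-1})\}$, omitting the second term if $k=0$ or if iteration $k-1$ called restoration. Then*

$$\Delta_k\gtrsim\hat\Gamma_k^{-1},\qquad\theta(w_k)\gtrsim\hat\Gamma_k^{-(1+\beta)}.$$

*Proof.* Write $\theta=\theta(w_k)$ and $\Gamma=\Gamma(w_k)$. Suppose first that $w_k$ is added in step 5. Then $\Delta_k>c_0/\Gamma$ by Lemma 3.iii. From (6)–(8),

$$\kappa\theta^2>\mathrm{pred}\ge\frac{1-\sigma}{K}\min\{\theta,c_0\Gamma^{-2}\},$$

and hence $\theta\gtrsim1/\Gamma$.

Now let $w_k$ be added in step 3. Since $\theta>\psi(\Delta_k)$, it suffices to bound $\Delta_k$. Suppose that $\Delta_k<\nu c_0/\hat\Gamma_k$. By Lemma 3.i and (12), the last search left the radius unchanged. So either $2\Delta_k$ was rejected in step 4, or $\Delta_k$ is the radius with which the iteration began.

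In the first case, $\psi(\Delta_k)<\theta\le\psi(2\Delta_k)$ and $2\Delta_k\le c_0/\Gamma$. By Lemma 3, the trial point $w_k(2\Delta_k)$ satisfies both inequalities of case (a) and dominates $w_k$. It would therefore have been accepted.

In the second case, suppose that $k\ge1$. If iteration $k-1$ called restoration, then $\theta\le\psi(\Delta_{k-1})=\psi(\Delta_k)$. Otherwise $\Delta_{k-1}\le\Delta_k$, and Lemma 3.ii gives

$$\theta\le\max\{\theta(w_{k-1}),L\Delta_{k-1}^2\}\le\psi(\Delta_{k-1})\le\psi(\Delta_k).$$

Both conclusions contradict the call of restoration. Thus $k=0$ and $\Delta_k$ is the initial radius, which is a constant. □

A step of length $1/\Gamma$ creates an error of order $\Gamma^{-2}$ in $\theta$, which is no larger than the lower bound of Lemma 6. Old entries therefore cannot obstruct sufficiently short steps of this order. Let $\bar\Gamma_j=\max_{i\le j}\Gamma(v_i)$.

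**Lemma 7.** *The radius of the move from $v_j$ is $\gtrsim1/\bar\Gamma_j$. Consequently,*

$$\alpha_j\mu_j\gtrsim\min\{\mu_j,\bar\Gamma_j^{-2}\}. \tag{16}$$

*Proof.* Fix $j$. By Lemma 6, there is a constant $c_3>0$ such that

$$\tau=c_3\bar\Gamma_j^{-(1+\beta)}$$

is smaller than $(1-\gamma_{\mathcal F})\theta(w_k)$ and $\psi(\Delta_k)$ for all entries $w_k$ among $v_0,\dots,v_j$. Let $\delta=c/\bar\Gamma_j$, where the constant $c\le c_0$ does not exceed the initial radius and satisfies $Lc^2\le c_3$. Since $\beta<1$ and $\bar\Gamma_j\ge1$, we have $L\delta^2\le\tau$. Consider the run up to the move from $v_j$.

A radius $\Delta\le\delta$ is never rejected in step 4. By Lemma 3, both inequalities of case (a) hold. The trial point either dominates the current iterate or has $\theta\le L\delta^2\le\tau$, and in both cases it is acceptable.

Every move of Algorithm 2 starts at a point that is unacceptable or has $\theta>\psi(\Delta_k)$. Such a point has $\theta>\tau\ge L\delta^2$. By Lemma 3.i and 3.iv, all radii in $(0,\delta]$ have the property searched for.

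By (12) and Lemma 3.i, neither a search nor a halving can then take the radius below $\nu\delta$. Inequality (16) follows from (7). □

We can now count the moves. The best bound uses the following side condition:

- (S) Filter entries are never deleted, **or** $\gamma\ge1/2$, **or** $q\le1/(1+\beta)$.

Note that (S) holds automatically when $q\le1/2$.

**Lemma 8.** *Assume (A3$_q$), and let $J(t)=\{j:\ t<\mu_j\le2t\}$. Then*

$$\sum_{j\in J(t)}\alpha_j\lesssim\begin{cases}1&\text{if (S) holds,}\\ 1+t^{1-q(1+\beta)}&\text{in general.}\end{cases}$$

*Proof.* Theorem 1 and the boundedness of $\mu$ give

$$\mu_j\lesssim\mu_i\ \text{ for all }i\le j,\qquad\text{and hence}\qquad\bar\Gamma_j\lesssim\mu_j^{-q}. \tag{17}$$

Let $i<j$ belong to $J(t)$. Since $\alpha_j\le1$, it suffices to bound $\Sigma=\sum_{l=i}^{j-1}\alpha_l$ uniformly in $i$ and $j$. By (17), $\mu_l\asymp t$ for $i\le l\le j$. By Lemma 6, all entries up to $v_j$ have $\theta\gtrsim t^{q(1+\beta)}$.

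If $\gamma\ge1/2$, then (10) applies to every move, and summing it gives $\Sigma\lesssim1$. For general $\gamma$ we distinguish two cases.

Suppose that $\mu_l\le\bar\mu$ for all $l\in[i,j]$. Sum the inequality of Lemma 5 over the iterations between $v_i$ and $v_j$. Use (14) instead for those that start at a large entry, and for the first one if it is incomplete. Since $W(v_i)\le4W(v_j)$, we obtain $\Sigma\lesssim1+N$, where $N$ is the number of large entries in this range. These entries have $\theta\gtrsim t$.

Otherwise $t\asymp1$. Sum the logarithm of (13) over the descent iterations, and use Lemma 4 with $\theta_g\asymp\mu$ for the filter iterations. Again $\Sigma\lesssim1+N$, where $N$ now counts all entries in the range. These have $\theta\gtrsim t^{q(1+\beta)}\gtrsim t$.

In both cases the counted entries satisfy $\theta\asymp t$ and $\theta_g\lesssim t$. Lemma 1.ii, with $\tau\asymp t^{q(1+\beta)}$, gives $N\lesssim1+t^{1-q(1+\beta)}$, and $N\lesssim1$ without deletion. Finally, $t^{1-q(1+\beta)}\lesssim1$ if $q\le1/(1+\beta)$. □

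For $0<\epsilon\le1/2$, let $T(\epsilon)$ be the total number of indices $j$ with $R(v_j)>\epsilon$.

**Theorem 2.** *Let Assumption 1 and (A3$_q$) hold for some $q\ge0$. Then $R(v_j)\to0$, and every call of Algorithm 2 terminates. Moreover:*

i) *If $q\le1/2$, then $T(\epsilon)\lesssim\log(1/\epsilon)$ and $R(v_j)\lesssim\exp(-cj)$ for some $c>0$.*

ii) *If $q>1/2$ and (S) holds, then $T(\epsilon)\lesssim\epsilon^{1-2q}$ and $R(v_j)\lesssim j^{-1/(2q-1)}$.*

iii) *If (S) fails, then $T(\epsilon)\lesssim\epsilon^{2-(3+\beta)q}$.*

iv) *If $q<1$ and (S) holds, then $v_j$ converges to a KKT point $w^*$, and $\|v_j-w^*\|\lesssim\mu_j^{1-q}$.*

*Proof.* By (16) and (17), $\alpha_j\gtrsim\min\{1,t^{2q-1}\}$ for $j\in J(t)$. Lemma 8 therefore gives

$$|J(t)|\lesssim\max\{1,t^{1-2q}\}$$

under (S), and the same bound multiplied by $1+t^{1-q(1+\beta)}$ in general. An index counted by $T(\epsilon)$ has $\epsilon\lesssim\mu_j\lesssim1$. Summing over the powers of two $t$ in this range gives the three bounds on $T$.

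In particular $R(v_j)\to0$. An infinite call of Algorithm 2 would then have $\theta\to0$ and would meet its stopping test, so every call terminates.

By (17), all of $v_0,\dots,v_j$ have residual greater than $c'R(v_j)$ for a constant $c'>0$. Hence $j\le T(\min\{1/2,c'R(v_j)\})$, which gives the pointwise rates.

For iv), (7) gives $\|v_{l+1}-v_l\|\lesssim\alpha_l\mu_l^{1-q}$. By Lemma 8, the moves with $l\in J(t)$ have total length $\lesssim t^{1-q}$. By (17), the indices $l\ge j$ involve only values $t\lesssim\mu_j$. Summing over powers of two, we find $\sum_{l\ge j}\|v_{l+1}-v_l\|\lesssim\mu_j^{1-q}$. The limit has residual zero. □

For moderate growth, the choice of the restoration procedure does not matter.

**Theorem 3.** *Run Algorithm 1 with any restoration procedure that always returns a point with the required properties. Let Assumption 1 and (A3$_q$) hold for the iterates $w_k$, with $q<1/(1+\beta)$. Then only finitely many points enter the filter, $w_k$ converges to a KKT point $w^*$, and $\|w_k-w^*\|=O(\mu(w_k)^{1-q})$.*

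*Furthermore, $\theta_g(w_k)$ tends to zero Q-linearly if $q\le1/2$, and is $O(k^{-1/(2q-1)})$ if $q>1/2$. If $q<1/2$, then eventually $\alpha^n=\alpha^t=1$, and $\mu(w_{k+1})/\mu(w_k)\to\sigma$.*

*Proof.* If iteration $k-1$ did not call restoration, then $\mu(w_k)\lesssim\mu(w_{k-1})$ by (9). So Lemma 6 gives, for every entry,

$$\mu(w_k)\gtrsim\theta(w_k)\gtrsim\mu(w_k)^{q(1+\beta)}.$$

Since $q(1+\beta)<1$, all entries have $\mu\asymp\theta\asymp1$. By Lemma 1.ii there are finitely many of them.

From some index on, all iterations are descent iterations, so $g_k=\theta_g(w_k)$ decreases and the filter is fixed. The proof of Lemma 7, applied from that index, gives $\Delta_k\ge cg_k^q$ for some $c>0$. By (7) and (13), there are $c',c''>0$ such that

$$g_{k+1}\le\big(1-c'\min\{1,g_k^{2q-1}\}\big)g_k,\qquad\|w_{k+1}-w_k\|\le c''g_k^{-q}(g_k-g_{k+1}).$$

The first inequality gives the rates, since for $q>1/2$ it shows that $g_k^{1-2q}$ grows by a fixed amount in each iteration. The second bounds the remaining length of the sequence by $c''\int_0^{g_k}t^{-q}dt$.

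If $q<1/2$, then $\|s^n\|$ and $\|s^t\|$ are $O(g_k^{1-q})=o(\Delta_k)$. Hence full steps are eventually taken, and (3) gives $\mu(w_{k+1})=\sigma\mu(w_k)+O(\mu(w_k)^{2-2q})$. □

For $q=0$, Theorem 3 strengthens [15, Corollary 1] in its own setting. It shows that the case of infinitely many entries, treated in [15, Theorem 1], never occurs there. It also shows that the globalization becomes locally inactive, a question raised in [15, Section 7], for the fixed $\sigma$ used by the method.

We return to Algorithm 2 and combine Theorems 1 and 2. No growth condition is assumed now.

**Corollary 1.** *Under Assumption 1,*

$$\lim_{j\to\infty}\ \theta(v_j)+\theta_g(v_j)=0$$

*if and only if $F'$ is nonsingular at every accumulation point of the run that is not a KKT point. If this condition fails, the residual is bounded away from zero. If it fails and $\gamma\ge1/2$, then also $\sum_j\bar\Gamma_j^{-2}<\infty$.*

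*Proof.* If $R(v_j)\to0$, all accumulation points are KKT points, and the condition holds.

Suppose that $R(v_j)\not\to0$. By Theorem 1 the residual is bounded away from zero, so no accumulation point is a KKT point. If $F'$ were nonsingular at all of them, compactness would give (A3$_0$), and Theorem 2 would give $R(v_j)\to0$. So the condition fails.

If $\gamma\ge1/2$, then $\sum_j\alpha_j\mu_j<\infty$ by (10). As $\mu_j$ is bounded away from zero, (16) proves the last assertion. □

The last assertion is analogous to Powell's result [13] that trust-region methods tolerate unbounded model Hessians of controlled growth.

## 6. The growth exponent

### 6.1. Some problem classes

At a KKT point $w^*$, the *strong second-order condition* requires $\nabla^2_{xx}\ell(w^*)$ to be positive definite on the subspace

$$\{d:\ \nabla h(x^*)^Td=0,\ \ d_i=0\text{ whenever }z_i^*>0\}.$$

**Proposition 1.** *Let Assumption 1 hold.*

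i) *Suppose that every accumulation point at which $F'$ is singular is a KKT point with linearly independent active gradients that satisfies the strong second-order condition. Then (A3$_{1/2}$) holds.*

ii) *Suppose that $\nabla h$ has rank $m$ on $\mathcal B$, and that at each $v_j$ the matrix $\nabla^2_{xx}\ell$ is positive semidefinite on the null space of $\nabla h^T$. Then (A3$_1$) holds.*

iii) *Suppose that $f$ and $h$ are real analytic, $\mathcal B$ is a box, and $F'$ is nonsingular on $\mathcal B\cap\mathcal N$. Then (A3$_q$) holds for some $q$.*

*Proof.* We write $H=\nabla^2_{xx}\ell$.

i) Otherwise $\mu^{1/2}\|F'^{-1}\|\to\infty$ along a subsequence that converges to a KKT point $w^*$ of the stated kind. Multiply the last block row of $F'$ by $(X+Z)^{-1}$. Along a further subsequence the scaled matrices converge. The last rows of the limit act as $\omega_id_{x,i}+(1-\omega_i)d_{z,i}$, where $\omega_i\in[0,1]$, $\omega_i=1$ if $z_i^*>0$, and $\omega_i=0$ if $x_i^*>0$.

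Let $(d_x,d_y,d_z)$ be a null vector of the limit. Then $d_x$ lies in the subspace above, and $d_x^THd_x=d_x^Td_z\le0$. Hence $d_x=0$. Now $\nabla h\,d_y=d_z$, and $d_{z,i}=0$ whenever $x_i^*>0$, so $d_y=0$ and $d_z=0$ by linear independence. The scaled matrices thus have bounded inverses. Since $x_i+z_i\ge2(\gamma\mu)^{1/2}$, we obtain a contradiction.

ii) Let $D=X^{-1}Z$. Boundedness and $\gamma\mu\le x_iz_i\le n\mu$ give $\mu\lesssim D_{ii}\lesssim1/\mu$ and $1/x_i\lesssim1/\mu$. Let $F'(d_x,d_y,d_z)=(a_1,a_2,a_3)$, with a right-hand side of norm one. Write $d_x=d_0+d$, where $\|d_0\|\lesssim1$ and $\nabla h^Td=0$. Eliminating $d_z=X^{-1}a_3-Dd_x$, we get

$$\|D^{1/2}d\|^2\le d^T(H+D)d=d^T\big(a_1+X^{-1}a_3-(H+D)d_0\big)\lesssim\mu^{-1/2}\|D^{1/2}d\|.$$

Hence $\|d\|$, $\|Dd\|$, and $\|d_z\|$ are $\lesssim1/\mu$. The first block row and the rank condition give the same bound for $\|d_y\|$.

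iii) We use the Łojasiewicz inequality [2, Theorem 6.4]. It states that if $\varphi$ and $\chi$ are continuous subanalytic functions on a compact subanalytic set, and $\chi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge c|\chi|^q$ for some $c,q>0$. Apply it to $\varphi=\det F'$ and $\chi=\mu$ on the closure of $\mathcal B\cap\mathcal N$. Points of this set with $\mu>0$ belong to $\mathcal N$, so the hypothesis holds. Cramer's rule completes the proof. □

By part i), the method converges linearly without strict complementarity. Part ii) covers every bounded run on a convex problem with independent linear equality constraints, however degenerate its solutions are. Such a run has $R(v_j)\to0$, and $T(\epsilon)\lesssim1/\epsilon$ if entries are kept or $\gamma\ge1/2$.

### 6.2. A lower bound

The next result holds for every admissible choice of radii and for both versions of the filter.

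**Theorem 4.** *Fix the parameters of the method and $q\in(1/2,1)$. There are a problem with $n=2$, $m=0$, and a number $\mu^*>0$ with the following properties. The set $\mathcal N$ contains points with arbitrarily small $\mu$. Every run with $\mu_0\le\mu^*$ satisfies Assumption 1 and (A3$_q$), and needs at least $c\,\epsilon^{1-2q}$ moves to reach $R\le\epsilon$. Here $c>0$ is a constant and $\epsilon$ is sufficiently small.*

*Proof.* Let $p=1/(1-q)>2$ and $\bar x=\gamma/(4M)$. Set

$$u=x_1-\bar x,\qquad\zeta=x_2-1-u^2,\qquad f(x)=\frac{|u|^{p+1}}{p+1}+\frac{\zeta^2}2.$$

Then (A2) holds on $\Omega=\mathbb R^2$. For each $\mu>0$, the function $f-\mu\log x_1-\mu\log x_2$ has a minimizer, and with $z=\mu X^{-1}e$ it gives a point of $\mathcal N$.

Let $w\in\mathcal N$ with $\mu$ small. The components of $\nabla_x\ell$ are

$$\rho_1=\operatorname{sgn}(u)|u|^p-2u\zeta-z_1,\qquad\rho_2=\zeta-z_2,$$

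and $|\rho_i|\le M\mu$. From $\zeta\ge-M\mu$ we get $x_2\ge1/2$. Hence $z_2\le4\mu$ and $\zeta=O(\mu)$.

If $u<0$, then $|u|<\bar x$, and $z_1>0$ gives $|u|^p=O(\mu)$. So in all cases $x_1\ge\bar x/2$ and $z_1=O(\mu)$. It follows that $|u|^p=O(\mu(1+|u|))$, and thus $u=O(\mu^{1/p})$. Now $x_1\le2\bar x$, so $z_1\ge\gamma\mu/(2\bar x)=2M\mu$, and $\operatorname{sgn}(u)|u|^p\ge M\mu/2$. We conclude that

$$u>0,\qquad u\asymp\mu^{1/p}. \tag{18}$$

In particular, these points form a bounded set. The matrix $\nabla^2f+X^{-1}Z$ is bounded on it, and its determinant is $pu^{p-1}+O(\mu)\asymp\mu^q$. Since $X^{-1}$ is bounded too, $\|F'^{-1}\|\lesssim\mu^{-q}$.

Consider a move from such a point, with step $(s_x,s_z)$. By (7), $\|s_x\|\lesssim\alpha^t\mu^{1-q}$. The last block row of (3) gives $\|s_z\|\lesssim\mu$. Therefore

$$\mu_+=(1-b)\mu+\tfrac12s_x^Ts_z=(1-b)\mu+O(\alpha^t\mu^{2-q}).$$

If $\mu^*$ is small enough and $\mu\le\mu^*$, this yields

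$$\sigma\mu/2\le\mu_+\le(1-b/2)\mu. \tag{19}$$

So the run stays in the region just described, and it satisfies Assumption 1 and (A3$_q$). By Theorem 2, $\mu_j\to0$.

The function $\rho_2$ is quadratic, so (3) gives the exact identity

$$\rho_2(v_{l+1})=(1-\alpha_l)\rho_2(v_l)-(u_{l+1}-u_l)^2.$$

Summing it and using (19), we find for $i<j$

$$\sum_{l=i}^{j-1}(u_{l+1}-u_l)^2\le2M\mu_i+M\sum_{l=i}^{j-1}\alpha_l\mu_l\lesssim\mu_i.$$

Let $j$ be the first index with $\mu_j\le\epsilon$, and let $i$ be the first with $\mu_i\le A\epsilon$. For small $\epsilon$, (19) gives $\mu_i\ge\sigma A\epsilon/2$. By (18), we can fix the constant $A$ so large that $i<j$ and $u_i-u_j\ge\epsilon^{1/p}$. The Cauchy–Schwarz inequality now gives

$$j-i\ \ge\ \frac{(u_i-u_j)^2}{\sum_{l=i}^{j-1}(u_{l+1}-u_l)^2}\ \gtrsim\ \epsilon^{2/p-1}=\epsilon^{1-2q}.$$

Since $R\ge\mu$, the proof is complete. □

For $q=2/3$ the objective is a quartic polynomial. Since (A3$_q$) with $q<1$ implies (A3$_1$), the exponent in Theorem 2.ii cannot be lowered for $q=1$ either.

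## 7. Concluding remarks

For bounded runs on problems with Lipschitz second derivatives, the uniform bound on the inverse Jacobian in [15] has been replaced by a necessary and sufficient condition. The growth of the inverse near the solution set then bounds the rate. Under (A3$_q$), the value $q=1/2$ is the exact threshold up to which linear convergence is guaranteed.

Several questions remain. We have not shown that the bound $O(\epsilon^{1-2q})$ is attained for $q>1$. We also do not know whether the larger exponent in Theorem 2.iii reflects a real cost of deleting dominated entries. In either case, that cost is avoided by keeping the entries.

Our results concern first-order conditions, and they do not prevent the failure described by Wächter and Biegler [16]. Corollary 1 shows that accumulation at a singular point of $\mathcal N$ is the only way in which a bounded run with well-defined steps can fail.

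## Appendix

In both proofs we write $a=\alpha^n$, $\pi_i=x_iz_i$, and $w(\Delta)-w=(s_x,s_y,s_z)$. Note that $0\le b\le a\le1$ and $a-b\ge\sigma\alpha^t$. By (3),

$$d_i:=z_is_{x,i}+x_is_{z,i}=-a(\pi_i-\mu)-b\mu=-(a-b)(\pi_i-\mu)-b\pi_i.$$

The new products are

$$\pi_i^+=\pi_i+d_i+s_{x,i}s_{z,i}=(1-a)\pi_i+(a-b)\mu+s_{x,i}s_{z,i}. \tag{20}$$

### Proof of Lemma 2

We have

$$s_{x,i}s_{z,i}=\frac{(z_is_{x,i})(x_is_{z,i})}{\pi_i}\le\frac{d_i^2}{4\pi_i}=:E_i.$$

Since $\sum_i(\pi_i-\mu)=0$, the mean of the $E_i$ is

$$\bar E=\frac{(a-b)^2}{4n}\sum_{i=1}^n\frac{(\pi_i-\mu)^2}{\pi_i}+\frac{b^2\mu}4. \tag{21}$$

Averaging (20) gives $\mu(w(\Delta))\le(1-b)\mu+\bar E$. With $\pi_i\ge\gamma\mu$ and $b^2\le b$, this proves (9).

For (10), regard $V$ as a function of the vector of products, namely the mean of the numbers $\max\{\pi_i,e^T\pi/n\}$. It is nondecreasing in each component, subadditive, and positively homogeneous. It also satisfies $V(\pi+te)=V(\pi)+t$, and $V(E)\le2\bar E$ because $E\ge0$. Hence (20) gives

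$$V(\pi^+)\le V(\pi)-a\big(V(\pi)-\mu\big)-b\mu+2\bar E.$$

If $\pi_i\ge\mu/2$ for all $i$, then $(\pi_i-\mu)^2/\pi_i\le|\pi_i-\mu|$. The mean of the numbers $|\pi_i-\mu|$ equals $2(V(\pi)-\mu)$. So (21) gives

$$2\bar E\le a\big(V(\pi)-\mu\big)+b\mu/2.$$

This proves the first inequality in (10). The second follows from $V\le2\mu$. □

### Proof of Lemma 3

Take $c_0$ so small that all segments $[w,w(\Delta)]$ lie in one compact subset of $\Omega\times\mathbb R^{m+n}$. Taylor's theorem, (3), and (20) give, with uniform constants,

$$h(x+s_x)=(1-a)h(x)+O(r^2),\qquad\nabla_x\ell(w(\Delta))=(1-\alpha^t)\nabla_x\ell(w)+O(r^2),$$

$$\pi^+=(1-a)\pi+(a-b)\mu e+O(r^2),\qquad\mu^+=(1-b)\mu+O(r^2),$$

where $\mu^+=\mu(w(\Delta))$.

i) These expansions and $w\in\mathcal N$ imply

$$\pi_i^+-\gamma\mu^+\ge(1-\gamma)\sigma\alpha^t\mu-O(r^2),\qquad\mu^+\ge\sigma\mu-O(r^2),$$

$$M\mu^+-(\theta_h+\theta_\ell)(w(\Delta))\ge M\sigma\alpha^t\mu-O(r^2),\qquad\mathrm{ared}=\mathrm{pred}+O(r^2).$$

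By (7) and $r\le c_0/\Gamma$, we have $r^2\le c_0K\alpha^t\mu$. For small $c_0$, the three lower bounds are therefore positive, and $\mathrm{ared}\ge\eta\,\mathrm{pred}$ by (8). The products $\pi_i^+$ are positive for all smaller radii as well. By continuity in $\Delta$, the $x$- and $z$-components of $w(\Delta)$ are positive, so $w(\Delta)\in\mathcal N$.

ii) The expansions provide $L_0\ge1$ such that

$$\theta(w(\Delta))\le(1-a)\theta+L_0\Delta^2,\qquad\vartheta(w(\Delta))\le(1-a)\vartheta+L_0\Delta^2. \tag{22}$$

Let $L=2L_0/(1-2\xi)$, and require $c_0\le1/L$. By (7), $a\theta\ge\min\{\theta,\Delta/\Gamma\}$. If the minimum is $\theta$, then $\theta(w(\Delta))\le L\Delta^2$. Otherwise $a\theta\ge\Delta/\Gamma\ge L\Delta^2$, and $\theta(w(\Delta))\le\theta$. Since $\beta<1$, the inequality $L\Delta^2\le\psi(\Delta/2)$ holds for small $c_0$.

iii) From $\theta\le\gamma_1\Delta$ and $\theta\le K\mu$ we obtain

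$$\theta^2\le c_0\min\{\gamma_1K\mu,\ \gamma_1^2\Delta/\Gamma\}.$$

For small $c_0$, (7) and (8) then give $\kappa\theta^2\le(1-\sigma)\min\{\mu,\Delta/(K\Gamma)\}\le\mathrm{pred}$.

iv) Here $\vartheta\ge L\Delta^2/2$ and $\Delta/\Gamma\ge L\Delta^2$. By (7), $(1-2\xi)a\vartheta\ge L_0\Delta^2$. So (22) gives $\vartheta(w(\Delta))\le(1-2\xi a)\vartheta$, which implies (11). □
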